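# Bootstrap confidence intervals for sub-Gaussian precision matrices and the fractional chromatic number of the index set

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Zheng state that their bootstrap confidence intervals for a sparse precision matrix are asymptotically exact on every set $E$ of entries, assuming sub-Gaussian data but no lower bound on the score variances. We determine the sets $E$ for which this is true. Let $p\ge n$, let the column sparsity satisfy $3\le s\le n^{1/2-c}/\log^2p$, and let $\log^7p\le n^{1-c}$. Suppose that $E$ is off-diagonal and that, viewed as a graph, it has degrees polynomial in $n$. Then the intervals are uniformly exact over every sub-Gaussian class if and only if the fractional chromatic number of $E$ tends to infinity. Otherwise, for a large enough sub-Gaussian constant, their worst-case coverage has lower limit zero, already for $s=3$. We also give a criterion for arbitrary $E$, and construct graphs showing that the degree restriction is sharp. Finally, we prove a lower bound for all procedures, and give a widened band that is honest on every $E$. The widening has optimal order when $s\ge\log^4p$.

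**Keywords** precision matrix; simultaneous inference; multiplier bootstrap; degenerate variance; fractional chromatic number; lower bound

Confidence intervals for a large precision matrix $\Theta$ are usually built from an asymptotically linear estimator. The score of the entry $(j,k)$ is $Y_jY_k-\Theta_{jk}$, where $Y=\Theta X$. For Gaussian data its variance is $\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2$, which eigenvalue bounds keep away from zero. For sub-Gaussian data the variance can vanish, for instance when two variables are never active together.

Refs. [1-3] established asymptotic normality for single entries. Ref. [4] combined de-biasing with the multiplier bootstrap in regression, and Ref. [5] gave bootstrap regions for sets of precision entries. For non-Gaussian data it is customary to assume that every score variance is bounded below, as in Refs. [1, 5]. Wang, Li and Zheng [6] make no such assumption, and state uniform exactness for every $E\subseteq[p]\times[p]$. The proof of their Lemma A.1 asserts the lower bound, but their assumptions do not imply it. However, their statistic is an unstudentized maximum, so only the largest variance over $E$ matters. The question is on which sets the model forces this variance to be large.

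General bootstrap theory does not answer this question. Refs. [7-9] bound the error of Gaussian approximation, and Refs. [10-11] allow many small variances, but these results take the variances as given. Ref. [12] studies optimal widths for mean vectors. The lower bounds of order $s\log p/n$ in Refs. [3, 13] concern Gaussian models, where this term is negligible if $s\log p=o(\sqrt n)$. To our knowledge, the connection with graph colouring found here is new.

This paper makes three contributions. First, in the range of $(n,p,s)$ given in the abstract, we find a necessary and sufficient condition on $E$ for exactness over all sub-Gaussian classes. For polynomial degrees, it says that the fractional chromatic number diverges. Second, we construct graphs on which this simpler description fails as soon as the degrees are superpolynomial. On such graphs even the exponent of the admissible sparsity depends on the sub-Gaussian constant. Third, for sets of degree at most $p/4$, we give a sparsity level beyond which no procedure can be honest with the width that the bootstrap aims for. We also give a correction that restores honesty on every set.

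Notations. We write $\|A\|_1$ for the largest absolute column sum of a matrix, $\|A\|_{\max}$ for its largest absolute entry, and $A_j$ for its $j$th column. The coordinate vectors are $\mathbf e_j$, and $\tau=\sqrt{\log p/n}$. The quantities $p,s,E$ depend on $n$, and limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$.

## 1 Methodology

### 1.1 Model setting

Fix constants $K,L,M$. Let $\mathcal P(s)$ be the class of laws of centred vectors $X\in\mathbb R^p$ such that

$$\sup_{\|a\|_2\le1}\mathbb E\exp\{(a^TX)^2/K^2\}\le2, \tag{1}$$

and such that $\Theta=\Sigma^{-1}$, with $\Sigma=\mathbb EXX^T$, satisfies

$$1/L\le\lambda_{\min}(\Theta)\le\lambda_{\max}(\Theta)\le L,\qquad \max_j\|\Theta_j\|_0\le s,\qquad\|\Theta\|_1\le M.$$

This is the model of Ref. [6]. We observe i.i.d. copies $X_{(1)},\dots,X_{(n)}$ and put $\hat\Sigma=n^{-1}\sum_iX_{(i)}X_{(i)}^T$.

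### 1.2 De-biased nodewise Lasso

An initial estimator $\hat\Theta$ is de-biased by setting

$$\check\Theta=\hat\Theta-\hat\Theta^T(\hat\Sigma\hat\Theta-I).$$

Following Ref. [6], we say that $\hat\Theta$ satisfies $H$ if, with probability tending to one uniformly over $\mathcal P(s)$,

$$\|\hat\Theta-\Theta\|_{\max}\le C\tau,\qquad\|\hat\Theta-\Theta\|_1\le Cs\tau,\qquad\|\hat\Sigma\hat\Theta-I\|_{\max}\le C\tau .$$

The main example is the nodewise Lasso. Let $\hat\Gamma_j$ minimize $g^T\hat\Sigma g+2\lambda\|g_{-j}\|_1$ subject to $g_j=1$, and set

$$\hat\nu_j=\hat\Gamma_j^T\hat\Sigma\hat\Gamma_j+\lambda\|(\hat\Gamma_j)_{-j}\|_1,\qquad\hat\Theta_j=\hat\Gamma_j/\hat\nu_j .$$

We always take $\lambda=A\tau$, where $A$ is any constant that is sufficiently large in terms of $K,L,M$.

### 1.3 Simultaneous confidence intervals

Define the true and estimated scores

$$Z_{ijk}=\Theta_j^TX_{(i)}X_{(i)}^T\Theta_k-\Theta_{jk},\qquad \hat Z_{ijk}=\hat\Theta_j^TX_{(i)}X_{(i)}^T\hat\Theta_k-\hat\Theta_{jk}.$$

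For a nonempty set $E\subseteq[p]\times[p]$ and independent $N(0,1)$ multipliers $e_i$, let

$$T_E=\max_{(j,k)\in E}\sqrt n\,|\check\Theta_{jk}-\Theta_{jk}|,\qquad W_E=\max_{(j,k)\in E}\Big|n^{-1/2}\sum_i\hat Z_{ijk}e_i\Big|.$$

Let $c_{1-\alpha,E}$ be the $(1-\alpha)$-quantile of $W_E$ given the data. The band consists of the intervals $\check\Theta_{jk}\pm c_{1-\alpha,E}/\sqrt n$, $(j,k)\in E$. We call it *uniformly exact* if

$$\sup_{P\in\mathcal P(s)}\ \sup_{\alpha\in(0,1)}\big|\mathbb P_P(T_E\le c_{1-\alpha,E})-(1-\alpha)\big|\to0. \tag{2}$$

Put $\sigma_{jk}^2=\mathbb EZ_{1jk}^2$ and $\sigma_E=\max_{(j,k)\in E}\sigma_{jk}$. Let $V_E$ be the largest absolute coordinate of a centred Gaussian vector with the covariance of $(Z_{1jk})_{(j,k)\in E}$. The *oracle half-width* is the $(1-\alpha)$-quantile of $V_E/\sqrt n$.

### 1.4 The overlap of an index set

Let $G_E$ be the simple graph on $[p]$ whose edges are the off-diagonal pairs in $E$. Let $d(E)$ be its maximum degree. For $0<\kappa<1$, define the *overlap*

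$$v_\kappa(E)=\min_S\ \max_{\{j,k\}\text{ an edge of }G_E}\mathbb P(j\in S,\ k\in S). \tag{3}$$

The minimum is over random sets $S\subseteq[p]$ with $\mathbb P(j\in S)\ge\kappa$ for every $j$. An empty maximum is zero. One may think of $S$ as the set of variables that are active in one observation.

The fractional chromatic number $\chi_f(E)$ is the least $x$ for which some random independent set of $G_E$ contains every vertex with probability at least $1/x$ [14]. Thus

$$v_\kappa(E)=0\iff\chi_f(E)\le1/\kappa. \tag{4}$$

Diagonal entries need one convention. Call $E$ *anchored* if it contains a pair $(j,j)$ such that $j$ is not isolated in $G_E$. For anchored sets we redefine $v_\kappa(E)=1$ and $\chi_f(E)=\infty$.

## 2 Theoretical properties

We use two conditions, in which $c_0\in(0,1/2)$ is a constant.

**(B1)** $p\ge n$, $s\ge3$ and $s\log^2p\le n^{1/2-c_0}$.

**(B2)** $\log^7p\le n^{1-c_0}$.

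They imply conditions (A1)-(A2) of Ref. [6]. Our first result identifies the overlap with the smallest possible value of $\sigma_E^2$, up to constant factors and a change of $\kappa$.

**Proposition 2.1** Let $\kappa_*=1/(136K^4L^4)$. There is $c=c(K,L)>0$ such that $\sigma_E^2\ge c\,v_{\kappa_*}(E)$ for every $P\in\mathcal P(s)$ and every $E$.

Conversely, there is an absolute constant $C_0$ with the following property. If $E$ is not anchored and $K\ge C_0\kappa^{-1/2}$, then some law satisfying (1) has $\Theta=I$ and $\sigma_E^2\le v_\kappa(E)/\kappa^2$.

The criterion for validity is

$$\log\{1/v_\kappa(E)\}=o(\log n)\quad\text{for every fixed }\kappa\in(0,1). \tag{5}$$

**Theorem 2.1** Assume (B1)-(B2), and consider any sequence of index sets $E$.

(A) If (5) holds, then the band is uniformly exact for all $K,L,M$ and every initial estimator satisfying $H$.

(B) If (5) fails, then for all sufficiently large $K$, all $L,M\ge2$ and every $\alpha\in(0,1)$, the nodewise Lasso band satisfies

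$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(3)}\mathbb P_P(T_E\le c_{1-\alpha,E})=0 .$$

So if validity is required for all sub-Gaussian constants, there is no intermediate behaviour. The band either works throughout (B1)-(B2), or fails with three nonzero entries per column. In particular, Theorems 2.1 and 2.2 of Ref. [6] do not hold for arbitrary $E$. We next express (5) through familiar graph parameters.

**Theorem 2.2** (A) Condition (5) implies $\chi_f(E)\to\infty$. Conversely, (5) holds if

$$\chi_f(E)\to\infty\quad\text{and}\quad\log d(E)=o\{\log n\cdot\log\chi_f(E)\}. \tag{6}$$

Hence, when $d(E)\le n^{O(1)}$, condition (5) is equivalent to $\chi_f(E)\to\infty$. Whatever the degrees, (5) holds if the clique number of $G_E$ tends to infinity.

(B) Fix $\delta\in(0,1/7)$, and let $2\le\chi_n\le\exp(n^{\delta/2})$ and $p=\lfloor\exp(n^\delta)\rfloor$. There is a sequence of off-diagonal sets $E$ that violates (5) and, for large $n$, satisfies

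$$\chi_f(E)\ge\chi_n,\qquad\log d(E)\le\delta\log n\cdot\log\chi_n .$$

The examples in (B) satisfy (B1)-(B2) with $s=3$. They show that the $o(\cdot)$ in (6) cannot be replaced by any small constant. Since $\chi_n$ may diverge arbitrarily slowly, no superpolynomial degree bound can replace $n^{O(1)}$.

We now fix the class and ask how large $s$ can be.

**Theorem 2.3** Assume (B1)-(B2).

(A) (Validity) For every initial estimator satisfying $H$, the band is uniformly exact if

$$s^2\log^4p+\log^6p\,\log^2n=o\{n\,v_{\kappa_*}(E)\}. \tag{7}$$

(B) (Lower bound) Fix $\kappa\in(0,1)$, $K\ge C_0\kappa^{-1/2}$, $L,M\ge2$ and $\alpha\in(0,1)$. Suppose that $E$ contains an off-diagonal pair $(j,k)$, that $d(E)\le p/4$, and that

$$n\,v_\kappa(E)=o(s^2\log p). \tag{8}$$

Then there is $P_0\in\mathcal P(s)$ with $\Theta=I$ at which the oracle half-width is $o(s\log p/n)$. The same holds in probability for the half-width of the nodewise Lasso band. However, every data-dependent interval $I_n$ of length $o_{P_0}(s\log p/n)$ satisfies

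$$\inf_{P\in\mathcal P(s)}\mathbb P_P(\Theta_{jk}\in I_n)\to0 .$$

Up to powers of $\log p$ and the value of $\kappa$, the critical sparsity on these sets is therefore $\sqrt{n\,v_\kappa(E)}$. Beyond it, no other estimator or resampling scheme can be honest with the oracle width. A wider band can be honest.

**Theorem 2.4** Assume (B1)-(B2) and $H$. There is a constant $C_1$, depending only on $K,L,M$ and the constant in $H$, such that $r_n=(C_1s\log p+\log^5p)/n$ satisfies, for every $\alpha\in(0,1)$,

$$\liminf_{n\to\infty}\ \inf_E\ \inf_{P\in\mathcal P(s)}\mathbb P_P\Big(\max_{(j,k)\in E}|\check\Theta_{jk}-\Theta_{jk}|\le\frac{c_{1-\alpha,E}}{\sqrt n}+r_n\Big)\ge1-\alpha .$$

For the nodewise Lasso band, with $K$ large and $L,M\ge2$, the term $r_n$ cannot be replaced by any $o(s\log p/n)$. This follows from Theorem 2.3(B) with $E=\{(1,2)\}$, for which $v_{1/2}(E)=0$. Thus the order of $r_n$ is optimal when $s\ge\log^4p$.

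## 3 Examples

The examples are analytical, and (B1)-(B2) are assumed.

### 3.1 Example 1: band structure

The set $E=\{(j,j+1):j<p\}$ has $\chi_f(E)=2$, so Theorem 2.1(B) applies. Adding one diagonal pair makes it anchored, and the band becomes uniformly exact. The complement of the tridiagonal pattern contains a clique on the odd indices, so the band is uniformly exact there too.

The failure is easiest to see for $E=\{(1,2)\}$. Let $B$ be a fair Bernoulli variable, independent of random signs $\xi_1,\dots,\xi_p$. The signs are independent and uniform, except that $\mathbb E(\xi_3\mid\xi_{-3})=\tau(\xi_1+\xi_2)$. Put

$$X_1=\sqrt2\,B\xi_1,\qquad X_2=\sqrt2\,(1-B)\xi_2,\qquad X_l=\xi_l\quad(l\ge3).$$

All correlations lie below the Lasso threshold, and $X_1X_2=0$. With probability tending to one, the reported interval is therefore $\{0\}$. The true value is $\Theta_{12}=\tau^2/\{2(1-\tau^2)\}$.

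### 3.2 Example 2: nonband structure

Divide the variables into $k$ nonempty groups, and let $E$ consist of all pairs from different groups. Both the clique number and $\chi_f(E)$ equal $k$. The band is therefore uniformly exact over all classes if and only if $k\to\infty$. In particular, it fails on the roughly $p^2/4$ entries between two halves of the variables. Yet it is exact on the off-diagonal entries among only $\lceil\log\log n\rceil$ variables.

The construction behind Theorem 2.2(B) also shows that $K$ can affect the exponent of the critical sparsity.

**Corollary 3.1** There is an absolute constant $K_0$ with the following property. For each $\delta>0$ there is a sequence of off-diagonal sets $E$, with $p=\lceil\exp(n^{2\delta})\rceil$, such that whenever $K\ge K_0$, $\delta\log K<1/40$ and $L=M=2$:

1. the nodewise Lasso band is uniformly exact for $3\le s\le n^{1/2-20\delta\log K}$;
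2. its worst-case coverage tends to zero for $s\ge n^{1/2-(\delta/2)\log K}$.

## 4 Discussions

The sub-Gaussian model gives no lower bound on a single score variance. It does force every variable to be active with probability bounded away from zero. If $E$ is hard to colour, some pair in $E$ must then be active together often enough for the bootstrap to work. This argument concerns the unstudentized statistic of Ref. [6], and does not justify entrywise studentization.

Several questions remain open. Conditions (7) and (8) differ by logarithmic factors and in the value of $\kappa$. The correction in Theorem 2.4 requires bounds on $s$ and on the model constants. Finally, Theorem 2.2 is sharp in the degree, but its examples have dimension $\exp(n^\delta)$. We do not know whether $\chi_f(E)\to\infty$ is sufficient when $p$ is quasi-polynomial in $n$.

## Appendix

### A.1 Preliminaries

We prove uniform statements along an arbitrary sequence of laws and index sets. "With high probability" means with probability tending to one, and $\mathbb P_e$ denotes probability given the data. We use the following published results, in which $C$ is absolute.

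**Proposition A.1**

(i) (Theorem 2.1 of Ref. [8].) Let $U_1,\dots,U_n\in\mathbb R^q$ be i.i.d. and centred. Suppose that $B\ge1$ and that every coordinate satisfies $\mathbb EU_{1a}^2=1$, $\mathbb EU_{1a}^4\le B^2$ and $\mathbb E\exp(|U_{1a}|/B)\le2$. Then the probabilities of any rectangle under $n^{-1/2}\sum_iU_i$ and under its Gaussian analogue differ by at most $C\{B^2\log^5(qn)/n\}^{1/4}$.

(ii) (Proposition 2.1 of Ref. [8].) Consider two centred Gaussian vectors in $\mathbb R^q$, one of which has unit variances. If their covariances differ entrywise by at most $\Delta$, then their probabilities of any rectangle differ by at most $C\sqrt\Delta\log(2q)$.

(iii) (Nazarov's inequality; Lemma A.1 of Ref. [7].) If $g\in\mathbb R^q$ is centred Gaussian with all variances at least $\sigma_0^2$, then $\sup_t\mathbb P(|\|g\|_\infty-t|\le h)\le Ch\sqrt{\log(2q)}/\sigma_0$.

By (1), Bernstein's inequality and a union bound, with high probability

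$$\|\hat\Sigma-\Sigma\|_{\max}\le C\tau,\qquad\max_i\|X_{(i)}\|_\infty\le C\sqrt{\log p}. \tag{9}$$

Write $a$ for a pair $(j,k)$. The scores satisfy $\mathbb P(|Z_{1a}|>x)\le2e^{-x/C}$. Split their moments at a large multiple of $\log n$, and apply the Cauchy-Schwarz inequality to the tail. For large $n$ and any $\varsigma\ge\max(\sigma_a,1/n)$, this gives

$$\mathbb E|Z_{1a}|^m\le m!\,\varsigma^2(C\log n)^{m-2},\qquad m\ge2. \tag{10}$$

Hence, for $\varsigma\ge1/n$, Bernstein's inequality gives with high probability

$$\max_{a:\,\sigma_a\le\varsigma}\Big|n^{-1/2}\sum_iZ_{ia}\Big|\le C\Big(\varsigma\sqrt{\log p}+\frac{\log n\log p}{\sqrt n}\Big). \tag{11}$$

Finally, define

$$T_0=\max_{a\in E}\Big|n^{-1/2}\sum_iZ_{ia}\Big|,\qquad W_0=\max_{a\in E}\Big|n^{-1/2}\sum_iZ_{ia}e_i\Big|.$$

Let $F$ be the distribution function of $V_E$, and let $q_\beta$ be its $\beta$-quantile. The function $F$ is continuous when $\sigma_E>0$.

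### A.2 Proof of Proposition 2.1

Let $Y=\Theta X$, which has covariance $\Theta$, and let $Q=2K^4L^2$. By (1), every vector $u$ satisfies

$$\mathbb E(u^TY)^4\le2K^4\|\Theta u\|_2^4\le Q\{\mathbb E(u^TY)^2\}^2. \tag{12}$$

Put $U_j=Y_j/\sqrt{\Theta_{jj}}$. The covariance matrix $R$ of $U$ has eigenvalues in $[L^{-2},L^2]$, and $\operatorname{Var}(U_jU_k)\le L^2\sigma_{jk}^2$.

**Step 1: sets that are not anchored.** The Paley-Zygmund inequality gives $\mathbb P(U_j^2\ge1/2)\ge1/(4Q)$. Since $\sum_kR_{jk}^2\le L^2$, the graph of pairs $j\ne k$ with $|R_{jk}|>1/4$ has degree at most $16L^2$. Colour it properly with at most $17L^2$ colours. Draw one colour uniformly and independently of $X$, and let $S$ be the set of vertices $j$ of that colour with $U_j^2\ge1/2$. Then

$$\mathbb P(j\in S)\ge1/(68QL^2)=\kappa_*.$$

Consider an edge $\{j,k\}$ of $G_E$. If $|R_{jk}|>1/4$, its ends never both belong to $S$. Otherwise, $j,k\in S$ implies $|U_jU_k-R_{jk}|\ge1/4$. By Chebyshev's inequality this has probability at most $16L^2\sigma_E^2$. Hence $v_{\kappa_*}(E)\le16L^2\sigma_E^2$.

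**Step 2: anchored sets.** Let $(j,j)\in E$, and let $k$ be a neighbour of $j$. Put $D=U_k-R_{jk}U_j$, so that $L^{-2}\le\mathbb ED^2\le1$. We have

$$U_jD=(U_jU_k-R_{jk})-R_{jk}(U_j^2-1).$$

Together with (12), this gives

$$L^{-2}\le\mathbb ED^2=\mathbb E(U_jD)^2-\mathbb E\{(U_j^2-1)D^2\}\le4L^2\sigma_E^2+L\sqrt Q\,\sigma_E .$$

Thus $\sigma_E\ge c(K,L)$.

**Step 3: the converse.** Take $S$ attaining (3), and add all isolated vertices to it. Let $\pi_j=\mathbb P(j\in S)$. With uniform signs $\xi_j$, independent of each other and of $S$, put

$$X_j=\xi_j\mathbf 1\{j\in S\}/\sqrt{\pi_j}. \tag{13}$$

Then $\Sigma=I$. Hoeffding's inequality, applied given $S$, yields (1) for $K\ge C_0\kappa^{-1/2}$. An edge has $\sigma_{jk}^2=\mathbb P(j,k\in S)/(\pi_j\pi_k)\le v_\kappa(E)/\kappa^2$. A diagonal pair $(j,j)\in E$ has $j$ isolated, so $X_j^2=1$ and $\sigma_{jj}=0$. ∎

### A.3 Proof of Theorem 2.3

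**Part (A).** Proposition 2.1 and (7) give $s^2\log^4p+\log^6p\log^2n=o(n\sigma_E^2)$. So Lemma A.3 applies, and

$$\frac{s\log p}{\sqrt n}+\sqrt{\frac{s\log^3p}{n}}=o\Big(\frac{\sigma_E}{\log p}\Big).$$

Here we used $2s\log^5p\le s^2\log^4p+\log^6p$.

By Lemma A.2 and the three conclusions of Lemma A.3, there is a deterministic $\epsilon_n\to0$ such that

$$\sup_t|\mathbb P(T_E\le t)-F(t)|\le\epsilon_n,\qquad\sup_t|\mathbb P_e(W_E\le t)-F(t)|\le\epsilon_n,$$

the second with high probability. On that event,

$$q_{1-\alpha-\epsilon_n}\le c_{1-\alpha,E}\le q_{1-\alpha+\epsilon_n}\quad\text{for all }\alpha,$$

where quantiles at levels outside $(0,1)$ are read as $\pm\infty$. Since $F$ is continuous, (2) follows.

**Part (B).** The sparse mixture argument adapts those of Refs. [3, 13].

By (8) and (B1), $v_\kappa(E)\to0$, so $E$ is not anchored for large $n$. Relabel $(j,k)$ as $(1,2)$, and use the laws $P_{J,\theta}$ and the set $\mathcal N$ of Lemma A.4. Let $P_0$ be the law with $\theta=0$. It has $\Theta=I$ and $\sigma_E^2\le9v_\kappa(E)/\kappa^2$. Its oracle half-width is at most $C\sigma_E\tau$, which is $o(s\tau^2)$ by (8). Lemma A.4(ii) gives the claim about the bootstrap half-width.

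Since $d(E)\le p/4$, we have $|\mathcal N|\ge p/2$. Let $\bar P_\theta$ be the average of $P_{J,\theta}^{\otimes n}$ over all $J\subseteq\mathcal N$ with $|J|=s-2$. Revealing the latent variables $(S,\xi)$ can only increase the $\chi^2$ divergence. For one observation, their likelihood ratio with respect to $\theta=0$ is the function $\ell_J$ in (15). Under $\theta=0$,

$$\mathbb E\,\ell_J\ell_{J'}=\mathbb E\{1+\theta^2(\xi_1+\xi_2)^2\}^{|J\cap J'|}\le e^{4\theta^2|J\cap J'|}.$$

For independent uniform $J,J'$, the size $|J\cap J'|$ is hypergeometric. Its exponential moments are at most those of the corresponding binomial variable (Theorem 4 of Ref. [20]). By (B1), $s^2\le p^{1-2c_0}$. So for $\theta^2\le c_0\tau^2/4$,

$$1+\chi^2(\bar P_\theta,P_0^{\otimes n})\le\Big(1+\frac{2s}{p}e^{4n\theta^2}\Big)^s\le\exp(2p^{-c_0})\to1. \tag{14}$$

Fix an integer $m$. Put $b=\kappa^2/10$ and $\theta_u^2=(b/4)^uc_0\tau^2/4$ for $u=1,\dots,m$. By Lemma A.4(i), every component of $\bar P_{\theta_u}$ has

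$$\Theta_{12}\in R_u:=[\,b(s-2)\theta_u^2,\ 2(s-2)\theta_u^2\,].$$

These $m$ ranges are separated by gaps of at least a constant times $s\tau^2$. Under $P_0$, with high probability, $I_n$ therefore meets at most one of them. So for some $u$ it meets $R_u$ with $P_0$-probability at most $1/m+o(1)$. By (14), the same bound holds under $\bar P_{\theta_u}$. Hence some component of this mixture has coverage at most $1/m+o(1)$. Since $m$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 2.1

**Part (A).** Under (B1)-(B2), the left side of (7) is at most $n^{1-c_0+o(1)}$. Under (5), $v_{\kappa_*}(E)\ge n^{-o(1)}$. Thus Theorem 2.3(A) applies.

**Part (B).** If (5) fails, then $v_{\kappa_0}(E)\le n^{-\delta}$ along a subsequence, for some fixed $\kappa_0$ and $\delta>0$. These sets are not anchored. By Lemma A.5(i), there is a fixed $\kappa$ with $v_\kappa(E)\le1/n$ along this subsequence. After passing to a further subsequence, one of the following two cases always holds.

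*Case 1: for some edge, a third vertex is adjacent to neither end.* Label the edge $(1,2)\in E$ and the vertex $3$. Apply Lemma A.4 with $s=3$, $J=\{3\}$ and $\theta=\tau$. Condition (8) holds. We obtain $\Theta_{12}\ge\kappa^2\tau^2/10$, while both endpoints of the reported interval are $o_P(\tau^2)$. So the coverage tends to zero.

*Case 2: there is no such edge.* Then non-adjacency is an equivalence relation, so $G_E$ is complete multipartite, possibly with a single part. The number of parts is the clique number. By Lemma A.5(iii), it is at most $1+2/\kappa$ for large $n$.

Let $S$ be a uniformly chosen part, and let $P_0$ be the law (13). Then $X_jX_k=0$ on every edge, and $X_j^2=1$ for every $(j,j)\in E$. By (9), with high probability all off-diagonal entries of $\hat\Sigma$ are smaller than $\lambda$ in absolute value. In that case $\hat\Theta=\operatorname{diag}(1/\hat\Sigma_{jj})$, and all estimated scores on $E$ vanish. The interval for each $(j,k)\in E$ is then the single point $\mathbf 1\{j=k\}$.

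We finish with a rare contamination, as in Ref. [19]. Choose $(j,k)\in E$, put $u=\mathbf e_j+\mathbf e_k$, and let

$$P=(1-n^{-2})P_0+n^{-2}N(0,I+uu^T).$$

Its covariance is $I+n^{-2}uu^T$. Thus $P\in\mathcal P(3)$ for large $K$ and $n$, and $\Theta_{jk}\ne\mathbf 1\{j=k\}$. The total variation distance between $P^{\otimes n}$ and $P_0^{\otimes n}$ is at most $1/n$. So the coverage under $P$ tends to zero. ∎

### A.5 Proofs of Theorem 2.2 and Corollary 3.1

**Theorem 2.2(A).** The first claim follows from (4). For the converse we may ignore anchored sets, which have $v_\kappa=1$. Fix $\kappa$, and let $t$ be the largest integer with $2\kappa^{-t}<\chi_f(E)$. Under (6), $t\sim\log\chi_f(E)/\log(1/\kappa)$. Lemma A.5(ii) gives

$$\log\{1/v_\kappa(E)\}\le\log(1/\kappa)+t^{-1}\log\{2d(E)\}=o(\log n).$$

The claim about cliques follows from Lemma A.5(iii).

**Theorem 2.2(B).** Apply Lemma A.7 with $\epsilon=n^{-\delta/20}$ and $\chi=\chi_n$. Since $\log(2\chi_n)\le2\log\chi_n$,

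$$\Lambda\le\{0.6\delta+o(1)\}\log n\log\chi_n .$$

This gives the degree bound, and also $6\Lambda/\epsilon=o(n^\delta)$. Add isolated vertices until there are $p$ vertices. The bound $v_{1/4}(E)\le n^{-\delta/20}$ violates (5).

**Corollary 3.1.** Apply Lemma A.7 with $\epsilon=n^{-\delta}$ and $\chi=n$, and add isolated vertices. Then $\Lambda=\{6\delta+o(1)\}\log^2n$, and $d(E)\le p/4$ for large $n$. Lemma A.5(ii), with $t=\lfloor\log(n/4)/\log(1/\kappa_*)\rfloor$, gives

$$v_{\kappa_*}(E)\ge n^{-6\delta\log(1/\kappa_*)-o(1)}\ge n^{-28\delta\log K}$$

for large $K$ and $n$. In claim 1, the left side of (7) is at most $n^{1-40\delta\log K+13\delta}$. So (7) holds for large $K$, as do (B1)-(B2) with a suitable $c_0$.

For claim 2, take $\kappa=4^{-\lceil\log K\rceil}$. For large $K$ we have $K\ge C_0\kappa^{-1/2}$, and Lemma A.5(i) gives $v_\kappa(E)\le n^{-\delta\log K}$. The value $s=\lceil n^{1/2-(\delta/2)\log K}\rceil$ satisfies (8), and also (B1) for large $K$. So Theorem 2.3(B) applies. Increasing $s$ enlarges the class and leaves the nodewise Lasso band unchanged. ∎

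### A.6 Proof of Theorem 2.4

By passing to subsequences, it suffices to treat two cases.

Suppose first that $n\sigma_E^2\le\log^{17/2}p$. By (11), $T_0\le C\log^{19/4}p/\sqrt n$ with high probability. Lemma A.2 then gives $T_E\le\sqrt n\,r_n$ with high probability, provided $C_1$ is large.

Suppose next that $n\sigma_E^2>\log^{17/2}p$. Since $p\ge n$, Lemma A.3 applies. Put

$$b_n=\sqrt{s\log^5p/n}\le(s\log p+\log^4p)/\sqrt n .$$

By Lemma A.2 and Markov's inequality, $\mathbb P_e(|W_E-W_0|>b_n)\le C/\log p$ with high probability. Therefore

$$1-\alpha\le\mathbb P_e(W_E\le c_{1-\alpha,E})\le F(c_{1-\alpha,E}+b_n)+o_P(1).$$

For fixed $\epsilon\in(0,1-\alpha)$, it follows that $c_{1-\alpha,E}+b_n\ge q_{1-\alpha-\epsilon}$ with high probability. For large $C_1$, we also have $\sqrt n\,r_n\ge b_n+|T_E-T_0|$ with high probability. The coverage is thus at least

$$\mathbb P(T_0\le q_{1-\alpha-\epsilon})-o(1)=1-\alpha-\epsilon-o(1).$$

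Let $\epsilon\to0$. ∎

### A.7 Lemmas and their proofs

Lemmas A.1-A.4 assume (B1)-(B2). The first two are standard, compare Refs. [2, 6], and are included for completeness.

**Lemma A.1** The nodewise Lasso satisfies $H$.

**Proof** Work on the event (9), and put $\Gamma_j=\Theta_j/\Theta_{jj}$. We have $\|\Gamma_j\|_1\le LM$ and $(\Sigma\Gamma_j)_{-j}=0$. So $\|(\hat\Sigma\Gamma_j)_{-j}\|_\infty\le\lambda/2$ for large $A$. With $u=\hat\Gamma_j-\Gamma_j$, comparing the objective at $\hat\Gamma_j$ and at $\Gamma_j$ gives

$$u^T\hat\Sigma u+\lambda\|u\|_1\le4\lambda\sqrt s\,\|u\|_2 .$$

Thus $\|u\|_1\le4\sqrt s\|u\|_2$, and so $u^T\hat\Sigma u\ge(1/L-Cs\tau)\|u\|_2^2$. Since $s\tau\to0$, we get $\|u\|_1\le Cs\tau$.

The optimality conditions give $\|(\hat\Sigma\hat\Gamma_j)_{-j}\|_\infty\le\lambda$ and

$$\hat\nu_j=(\hat\Sigma\hat\Gamma_j)_j=1/\Theta_{jj}+O(s\tau).$$

This proves the second and third bounds in $H$. The first follows from $\hat\Theta-\Theta=\Theta(\hat\Sigma\hat\Theta-I)-\Theta(\hat\Sigma-\Sigma)\hat\Theta$. ∎

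**Lemma A.2** Under $H$, with high probability,

$$|T_E-T_0|\le Cs\log p/\sqrt n,\qquad\mathbb E_e|W_E-W_0|\le C\sqrt{s\log^3p/n}.$$

**Proof** Put $D=\hat\Theta-\Theta$. The first bound follows from (9), $H$ and the identity

$$\check\Theta-\Theta=-\Theta(\hat\Sigma-\Sigma)\Theta-\Theta(\hat\Sigma-\Sigma)D-D^T(\hat\Sigma\hat\Theta-I).$$

For the second bound, note that

$$n^{-1}\sum_i(D_j^TX_{(i)})^2\le\|D_j\|_1\big\{\|\hat\Sigma\hat\Theta_j-\mathbf e_j\|_\infty+\|(\hat\Sigma-\Sigma)\Theta_j\|_\infty\big\}\le Cs\tau^2 .$$

By (9), all $|\Theta_j^TX_{(i)}|$ and $|\hat\Theta_j^TX_{(i)}|$ are at most $C\sqrt{\log p}$. Hence

$$\max_a\ n^{-1}\sum_i(\hat Z_{ia}-Z_{ia})^2\le Cs\tau^2\log p.$$

The Gaussian maximal inequality over at most $p^2$ coordinates completes the proof. ∎

The next lemma discards coordinates of small variance, an idea also used in Ref. [11].

**Lemma A.3** If $\log^6p\log^2n=o(n\sigma_E^2)$, then

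$$\sup_t|\mathbb P(T_0\le t)-F(t)|\to0,\qquad\sup_t|\mathbb P_e(W_0\le t)-F(t)|\to0\ \text{ in probability}.$$

Moreover, $\sup_t\mathbb P(|V_E-t|\le h_n)\to0$ whenever $h_n=o(\sigma_E/\log p)$.

**Proof** Fix $\eta\in(0,1)$. The constants $C$ below do not depend on $\eta$. Put

$$\sigma_0=\eta\sigma_E/\sqrt{\log p},\qquad E_1=\{a\in E:\sigma_a\ge\sigma_0\},\qquad U_{ia}=Z_{ia}/\max(\sigma_a,\sigma_0).$$

For large $n$ we have $\sigma_0\ge1/n$. By (10), the choice $B=C\log n/\sigma_0$ gives $\mathbb EU_{1a}^4\le B^2$ and $\mathbb E\exp(|U_{1a}|/B)\le2$. The hypothesis gives $B^2\log^5p/n\to0$.

Truncate the scores at a large multiple of $\log p$. With high probability this changes no observed score. By the Cauchy-Schwarz inequality, it changes each $\mathbb EU_{1a}U_{1b}$ by at most $Bp^{-2}$. Bernstein's inequality and a union bound then give, with high probability,

$$\max_{a,b\in E}\Big|n^{-1}\sum_iU_{ia}U_{ib}-\mathbb EU_{1a}U_{1b}\Big|\le C\Big(B\tau+\frac{\log^3p}{n\sigma_0^2}\Big)=o(\log^{-2}p).$$

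By Proposition A.1(i)-(ii), the first two conclusions hold for the three maxima restricted to $E_1$.

Outside $E_1$, the true and empirical second moments of the scores are at most $2\sigma_0^2$. By (11) and Gaussian tail bounds, the three maxima over $E\setminus E_1$ are at most $t_0=C\eta\sigma_E$ with high probability. So the first two conclusions hold uniformly over $t\ge t_0$.

A coordinate with variance $\sigma_E^2$ shows that $F(t_0)\le C\eta$. By monotonicity, all three distribution functions are at most $C\eta+o_P(1)$ for $t<t_0$.

Similarly, Proposition A.1(iii) gives

$$\sup_t\mathbb P(|V_E-t|\le h_n)\le F(t_0)+o(1)+Ch_n\sqrt{\log p}/\sigma_0\le C\eta+o(1).$$

Let $\eta\to0$. ∎

**Lemma A.4** Suppose that $E$ is not anchored and $(1,2)\in E$. Let $\mathcal N$ be the set of vertices adjacent to neither $1$ nor $2$. Fix $\kappa\in(0,1)$, $K\ge C_0\kappa^{-1/2}$ and $L,M\ge2$. For $J\subseteq\mathcal N$ with $|J|\le s-2$, and for $0\le\theta\le\tau$, there are laws $P_{J,\theta}$ with the following properties for large $n$.

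(i) $P_{J,\theta}\in\mathcal P(s)$ and $\kappa^2|J|\theta^2/10\le\Theta_{12}\le2|J|\theta^2$.

(ii) If (8) holds, then under $P_{J,\theta}$ the nodewise Lasso band satisfies $|\check\Theta_{12}|+c_{1-\alpha,E}/\sqrt n=o_P(s\tau^2)$.

**Proof** Write $v=v_\kappa(E)$. Let $S^*$ attain (3) and contain all isolated vertices. Define $S$ by making one of the following three choices, each with probability $1/3$:

- keep $S^*$;
- add vertex $1$ to $S^*$ and delete the neighbours of $1$;
- add vertex $2$ to $S^*$ and delete the neighbours of $2$.

Every edge inside $S$ lies inside $S^*$, so it lies inside $S$ with probability at most $v$. Also $\pi_j=\mathbb P(j\in S)\ge\kappa/3$, and isolated vertices have $\pi_j=1$. Put

$$w_{jk}=\mathbb P(j,k\in S)/\sqrt{\pi_j\pi_k}\in[0,1].$$

For $l\in\mathcal N$, both $w_{1l}$ and $w_{2l}$ are at least $\kappa/3$.

Let $\xi\in\{-1,1\}^p$ be independent of $S$, with density

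$$\ell_J(\xi)=\prod_{l\in J}\{1+\theta(\xi_1+\xi_2)\xi_l\} \tag{15}$$

relative to the uniform law. Let $P_{J,\theta}$ be the law of the vector $X$ in (13). It is centred.

(i) Given $(S,\xi_1,\xi_2)$, the coordinates of $X$ are independent and bounded by $\sqrt{3/\kappa}$. Their conditional mean vector has norm at most $\sqrt{3/\kappa}\,(\sqrt2+2\theta\sqrt s)$, and $\theta\sqrt s\to0$. Hoeffding's inequality gives (1) if the absolute constant $C_0$ is large enough.

We have $\Sigma=I+D$. Up to symmetry, the only nonzero entries of $D$ are

$$D_{1l}=\theta w_{1l},\qquad D_{2l}=\theta w_{2l},\qquad D_{ll'}=2\theta^2w_{ll'},$$

for distinct $l,l'\in J$. They lie in a block of size at most $s$, and $\|D\|_1\le s\theta\to0$. Hence $P_{J,\theta}\in\mathcal P(s)$.

Since $\Theta=I-D+D^2-D(D\Theta)D$,

$$\Theta_{12}=\theta^2\sum_{l\in J}w_{1l}w_{2l}-D_1^TD\Theta D_2 .$$

The last term is at most $2s\theta\cdot|J|\theta^2$ in absolute value. This proves (i).

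(ii) All off-diagonal entries of $\Sigma$ lie in $[0,\tau]$. On the event (9), those of $\hat\Sigma$ are smaller than $\lambda$ in absolute value. Therefore $\hat\Theta=\operatorname{diag}(1/\hat\Sigma_{jj})$, with all $\hat\Sigma_{jj}\ge1/2$.

It follows that $|\check\Theta_{12}|\le4|\hat\Sigma_{12}|$. Since $\mathbb E\hat\Sigma_{12}^2\le Cv/n$, condition (8) gives $\check\Theta_{12}=o_P(s\tau^2)$.

The estimated scores of the diagonal pairs in $E$ vanish. For an edge, $\sum_i\hat Z_{ijk}^2\le CN_{jk}$, where $N_{jk}$ counts the observations whose set $S$ contains both $j$ and $k$. Fix $\eta>0$ and put $x=\eta s^2\log p$. By (8) and Chernoff's bound, for large $n$,

$$\mathbb P(N_{jk}\ge x)\le(env/x)^x\le p^{-3}.$$

So all $N_{jk}$ are below $x$ with high probability. A Gaussian union bound then gives

$$c_{1-\alpha,E}/\sqrt n\le C\sqrt{x\log p}/n=C\sqrt\eta\,s\tau^2.$$

Since $\eta$ is arbitrary, (ii) follows. ∎

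The next lemma bounds the overlap. Its deletion step is analogous to the rounding in Ref. [15].

**Lemma A.5** Suppose that $E$ is not anchored, and let $t\ge1$ be an integer.

(i) $v_{\kappa^t}(E)\le v_\kappa(E)^t$.

(ii) If $\chi_f(E)>2\kappa^{-t}$, then $v_\kappa(E)\ge\kappa\{2d(E)\}^{-1/t}$.

(iii) If $G_E$ has a clique of size $\omega\ge2$, then $v_\kappa(E)\ge\kappa^2-\kappa/(\omega-1)$.

**Proof** Let $S$ attain $v=v_\kappa(E)$, and let $S'$ be the intersection of $t$ independent copies of $S$. It contains each vertex with probability at least $\kappa^t$, and each edge with probability at most $v^t$. This proves (i).

Delete from $S'$ every vertex that has a neighbour in $S'$. The result is an independent set containing each vertex with probability at least $\kappa^t-d(E)v^t$. Hence

$$\kappa^t-d(E)v^t\le1/\chi_f(E)<\kappa^t/2,$$

which gives (ii).

For (iii), thin $S$ independently so that each vertex has probability exactly $\kappa$. Let $N$ be the number of clique vertices in the thinned set. Then

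$$\omega^2\kappa^2\le\mathbb EN^2\le\omega\kappa+\omega(\omega-1)v.$$

Rearranging gives the claim. ∎

The last two lemmas show that (ii) is sharp up to a constant in the exponent. We use a product of noisy colouring constraints, in the spirit of Ref. [17], and sample its edges as in Ref. [16]. The key step is a reverse hypercontractive inequality; see Ref. [18] for the general theory. We need an exponent that is only logarithmic in the noise level, and we prove this directly.

For $0<\epsilon<1$, define a law $\pi$ on $[4]^2$ as follows. The first letter is uniform. With probability $\epsilon$ the second letter is uniform and independent of the first. Otherwise it is uniform among the three other letters.

**Lemma A.6** Let $r=3\log(16/\epsilon)$. Every $S\subseteq[4]^m$ satisfies

$$\pi^{\otimes m}(S\times S)\ge(|S|/4^m)^{2r}.$$

**Proof** We first show that all $f,g:[4]\to[0,\infty)$ satisfy

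$$\mathbb E_\pi f(x)^rg(y)^r\ge(\mathbb Ef\cdot\mathbb Eg)^r, \tag{16}$$

where the expectations on the right are uniform. We may assume $\mathbb Ef=\mathbb Eg=1$, so both maxima are at least $1$.

Suppose that one maximum is at least $1.4$. Every atom of $\pi$ has mass at least $\epsilon/16=e^{-r/3}$. So the left side of (16) is at least $(1.4\,e^{-1/3})^r\ge1$.

Otherwise, let $a$ and $b$ be the standard deviations of $f$ and $g$. Since $|f^2-1|\le2.4|f-1|$, and likewise for $g$, the standard deviations of $f^2$ and $g^2$ are at most $2.4a$ and $2.4b$. For centred functions $\phi,\psi$,

$$\mathbb E_\pi\phi(x)\psi(y)=-\tfrac{1-\epsilon}{3}\,\mathbb E\phi\psi .$$

Therefore

$$\mathbb E_\pi f(x)^2g(y)^2\ge(1+a^2)(1+b^2)-1.92\,ab\ge1 .$$

Since $r\ge2$, Jensen's inequality gives (16).

Applying (16) to one coordinate at a time extends it to functions on $[4]^m$. Now take $f=g=\mathbf 1_S$. ∎

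**Lemma A.7** Let $0<\epsilon<1$, $\chi\ge2$ and $\Lambda=6\log(16/\epsilon)\log(2\chi)$. There is a graph on at most $\exp(6\Lambda/\epsilon)$ vertices whose edge set $E$ satisfies

$$v_{1/4}(E)\le\epsilon/4,\qquad\chi_f(E)\ge\chi,\qquad d(E)\le12e^\Lambda .$$

**Proof** Put $\beta=e^{-\Lambda}$, $m=\lceil3\epsilon^{-1}\log(2/\beta)\rceil$ and $N=4^m$. Since $\Lambda>20$, we have $m\le4\Lambda/\epsilon$ and $N\le\exp(6\Lambda/\epsilon)$.

Call two words in $[4]^m$ *far* if they agree in at most $\epsilon m$ positions. Far words are distinct. Under $\pi^{\otimes m}$, the number of agreements is binomial with mean $\epsilon m/4$. So a random pair fails to be far with probability at most

$$(e/4)^{\epsilon m}\le e^{-\epsilon m/3}\le\beta/2 .$$

By Lemma A.6, every $S$ with $|S|\ge N/(2\chi)$ has $\pi^{\otimes m}(S\times S)\ge\beta$. Thus a random pair is far and lies inside such a set with probability at least $\beta/2$.

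Draw $\lceil2N/\beta\rceil$ independent pairs, and keep the far ones as edges. A given set of size at least $N/(2\chi)$ contains no edge with probability at most $e^{-N}$. Since $2^Ne^{-N}<1$, some outcome has no independent set of that size. Fix such an outcome.

This graph has at most $3N/\beta$ edges, so fewer than $N/2$ vertices have degree above $12/\beta$. Delete them. The remaining graph has at least $N/2$ vertices, and its independent sets have size less than $N/(2\chi)$. A random independent set that contains each vertex with probability at least $1/\chi_f(E)$ has expected size at least $N/\{2\chi_f(E)\}$. Hence $\chi_f(E)\ge\chi$.

Finally, choose $(i,a)$ uniformly from $[m]\times[4]$, and let $S$ be the set of remaining words whose $i$th letter is $a$. Each vertex belongs to $S$ with probability $1/4$. The two ends of an edge are far, so both belong to $S$ with probability at most $\epsilon/4$. ∎
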